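# Cluster Adjustment Is Optimal: The Query–Accuracy Frontier of Many-Class Active Clustering with Attractive Pairwise Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Active clustering spends pairwise queries to improve a clustering. Methods designed for many classes follow a cluster-adjustment scheme, which over-clusters once and then aggregates. We prove that this scheme is asymptotically optimal among all adaptive policies when the pairwise probability model behind A3S is attractive, that is, for the $K$-class ferromagnetic Potts model on an arbitrary weighted graph. As $K$ and $Q/K^2$ grow, the best expected accuracy with $Q$ queries equals, up to $o(1)$, the expected fraction of samples in the $2Q/K$ largest clusters of the associated random-cluster model. The error term is uniform in the couplings and in the number of samples, so it also covers budgets far smaller than the dataset. The proof rests on a new structure theorem: every attractive model with many classes is close to a random cutting of one fixed hierarchy. For exact recovery, we give an algorithm that performs no inference and uses $1+O(K^{-1/10})$ times the optimal expected number of queries on any dataset with at least $K^2$ samples.

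## 1 Introduction

A clustering computed from features alone rarely matches the classes that a user has in mind. Active clustering narrows the gap by asking an oracle whether selected pairs of samples are must-linked or cannot-linked. Its main difficulty is the number of classes $K$. Placing one sample without guidance takes about $K/2$ queries, which is too expensive to repeat over a large dataset.

Cluster-adjustment methods avoid this cost by working with groups of samples. COBRA (Van Craenendonck et al., 2017) over-clusters the data and merges groups by querying representatives. A3S (Deng et al., 2024) derives merge probabilities from a pairwise probability model and ranks merges by their expected gain in normalized mutual information (NMI). Its authors prove that a single merge does not lower NMI under suitable purity and NMI conditions.

This leaves the scheme itself unexamined. An unrestricted policy can recompute its posterior after each answer and regroup all the samples, whereas cluster adjustment commits to its groups before the first query. How accurate can any policy be with $Q$ queries, and how much does the commitment cost?

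We answer both questions for attractive pairwise probabilities and many classes. Such a model has a classical representation in which the samples form random *latent clusters*, each of which picks its class independently. The latent clusters are hidden, and their distribution can be very complicated. We show that locating the large ones nevertheless takes a vanishing share of the budget.

The paper makes three contributions.

- **A hidden hierarchy.** For every attractive model there is a fixed tree on which the latent clusters are nearly disjoint subtrees (Theorem 2.5). The defect per sampled point is $O(\log\log K/\log K)$ whatever the graph, and this is tight up to the factor $\log\log K$.
- **The frontier.** We determine the optimal accuracy up to $o(1)$ at every budget $Q\gg K^2$, and attain it by aggregating a fixed over-clustering (Theorem 2.6). For $Q\gg K^3$, the same algorithm asymptotically maximizes mutual information among outputs with at most $K$ clusters (Corollary 2.7).
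- **Exact recovery.** One round of randomized splitting followed by aggregation has approximation ratio $1+O(K^{-1/10})$ (Theorem 2.8). The best earlier ratio we know that applies to arbitrary graphs is $O(K)$ (Vesdapunt et al., 2014), which does not require attraction.

## 2 Methodology

### 2.1 Notation and Definition

**Definition 2.1 (Attractive Pairwise Model).** Let $V$ be a set of $N$ samples and let $K\ge2$. Given pairwise probabilities $p_{uv}$, the class vector $Y\in[K]^V$ has law
$$
\mathbb P(Y=y)\propto\prod_{\{u,v\}}p_{uv}^{\mathbf 1(y_u=y_v)}(1-p_{uv})^{\mathbf 1(y_u\ne y_v)}
\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\mathbf 1(y_u=y_v)\Big),
$$
where $J_{uv}=\ln\frac{p_{uv}}{1-p_{uv}}$. The model is *attractive* if $0\le J_{uv}<\infty$ for all pairs. The ground truth $C$ is the partition of $V$ induced by $Y$.

This is the product form from which Deng et al. (2024, Appendix A.2) derive their aggregation probability, with labels in $[K]$. A pair with $J_{uv}=0$ carries no direct evidence. All models below are attractive, and nothing else is assumed about $J$.

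**Definition 2.2 (Policy and Accuracy).** A *policy* knows $J$ and $K$, may randomize, and has unlimited computation. It adaptively asks whether $Y_u=Y_v$ and outputs a clustering $\Omega$. It has *budget* $Q$ if it never asks more than $Q$ queries. The *accuracy* $\operatorname{acc}(\Omega,C)$ is the largest fraction of samples placed correctly by a one-to-one matching of clusters to classes. A policy is *certifying* if, when it stops, $C$ is the only partition of $V$ consistent with the answers.

**Definition 2.3 (Latent Clusters).** Retain each pair $e$ with probability $1-e^{-J_e}$, independently of the other pairs and of $Y$. Let $\omega$ be the set of retained pairs whose ends have the same class. The *latent clusters* are the components of $(V,\omega)$, and $\kappa(\omega)$ is their number. For an integer $s\ge0$, let
$$
M(s)=\mathbb E\big[\text{fraction of samples in the } s \text{ largest latent clusters}\big],
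$$
and interpolate linearly between integers.

The function $M$ is concave and nondecreasing, with $M(0)=0$ and $M\le1$. By Edwards and Sokal (1988), $\omega$ has the random-cluster law
$$
\phi(\omega)\propto K^{\kappa(\omega)}\prod_{e\in\omega}(e^{J_e}-1),\tag{1}
$$
and given $\omega$ the latent clusters have independent uniform classes. For $T\subseteq V$, we write $\pi_T(\omega)$ for the partition of $T$ into latent clusters.

**Definition 2.4 (Hierarchy and Homoplasy).** A *hierarchy* is a rooted tree with leaf set $V$ in which each node has at most two children. Let $\tau$ be any tree whose nodes include $V$, and let $\pi$ be a partition of $T\subseteq V$. Define $f_\tau(\pi)$ as the least number of node-disjoint subtrees that cover $T$ and each meet at most one block of $\pi$. The *homoplasy* is $h_\tau(\pi)=f_\tau(\pi)-|\pi|\ge0$.

The term comes from phylogenetics (Semple and Steel, 2003). Homoplasy is zero exactly when $\pi$ can be obtained by deleting edges of $\tau$.

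### 2.2 Theoretical Analysis

Our first result describes what attractive models look like when there are many classes. Put
$$
\varepsilon_K=\frac{3+\ln(2\lceil\ln K\rceil^3)}{\ln K}.
$$

**Theorem 2.5 (Hidden Hierarchy).** *Let $T\subseteq V$ be a random set, independent of $\omega$, with $|T|\le n$. There is a hierarchy $\tau$, depending only on the model and the law of $T$, such that*
$$
\mathbb E\,h_\tau(\pi_T(\omega))\le\varepsilon_K\,n .
$$

The proof is in Appendix A.1. The bound does not involve $N$, although paths between points of $T$ may pass through arbitrarily many other samples. The underlying reason is that (1) rewards each cycle with a factor $K$. If partitions that fit no common tree were all likely, recombining their edges would produce configurations of total probability greater than one.

This structure determines what a query budget can buy.

**Theorem 2.6 (Query–Accuracy Frontier).** *Let $r\ge4$ be an integer with $\varepsilon_K\le r^{-4}$, and let $Q\ge r^3K^2$. The following hold for every $N$ and every attractive model.*

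1. *Every policy with budget $Q$ has $\mathbb E\operatorname{acc}\le M(2Q/K)+4/r$.*
2. *Algorithm 1 has budget $Q$ and $\mathbb E\operatorname{acc}\ge M(2Q/K)-17/r$. Its output aggregates an initial clustering that is fixed before any query.*
3. *Given independent draws from the model, a variant with budget $Q$ runs in time $N^{O(r^3)}$ and has $\mathbb E\operatorname{acc}\ge M(2Q/K)-19/r$.*

Taking $r$ as large as allowed gives
$$
\sup_{\text{policies with budget }Q}\mathbb E\operatorname{acc}
=M\Big(\frac{2Q}{K}\Big)+O\Big(\varepsilon_K^{1/4}+(K^2/Q)^{1/3}\Big),\tag{2}
$$
with an absolute constant. Part 1 holds even for policies that are told $\omega$. Thus revealing all the latent clusters for free improves the optimal accuracy by only $o(1)$. The three parts are proved in Appendices A.2, A.3 and B.

The next result concerns the numerator of NMI. As in that measure, entropy $\mathbb H$ and mutual information $\mathbb I$ refer to a uniformly chosen sample.

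**Corollary 2.7 (Mutual Information).** *In Theorem 2.6, suppose that $Q\ge r^3K^3$. Every policy with budget $Q$ that outputs at most $K$ clusters satisfies*
$$
\mathbb E\,\mathbb I(\Omega;C)\le\mathbb E\,\mathbb H(C)-\big(1-M(2Q/K)-4/r\big)\ln K .
$$
*Algorithm 1 comes within $(22/r)\ln K$ of this bound.*

When every sample must be placed correctly, neither the hierarchy nor draws from the model are needed.

**Theorem 2.8 (Exact Recovery).** *Let $N\ge K^2$, and let $\mathrm{OPT}$ be the least expected number of queries of a certifying policy. Algorithm 2 is certifying and asks at most $(1+O(K^{-1/10}))\,\mathrm{OPT}$ queries in expectation, with an absolute constant.*

These two results are proved in Appendices A.4 and A.5.

### 2.3 Optimal Cluster Adjustment

Algorithm 1 has an initialization stage and an active stage. Its parameters are
$$
k=\lfloor2(1-3/r)Q/K\rfloor,\qquad n=r^3k .
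$$

#### 2.3.1 Initialization via the Hidden Hierarchy

To *cut a hierarchy at size $g$* with respect to $S\subseteq V$, repeatedly detach a lowest node that has at least $g$ remaining points of $S$ in its subtree. Each child of that node has at most $g-1$ such points. Therefore
$$
\text{at most }|S|/g\text{ edges are deleted, and each piece has at most }\max\{1,2g-2\}\text{ points of }S.\tag{3}
$$

Take the hierarchy $\tau$ given by Theorem 2.5 when $T$ consists of $n$ independent uniform draws from $V$. Cut it at size $\lceil N/(rk)\rceil$ with respect to $V$. The sets of samples in the pieces, called *cells*, form the initial clustering. There are at most $rk+1$ cells.

#### 2.3.2 Active Aggregation and Splitting

**Aggregation.** To *aggregate* a family of pure groups, process them in a fixed order. Compare a member of the current group with one representative of each class found so far, in fresh uniformly random order. Stop at the first must-link, and open a new class if there is none.

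> **Algorithm 1: Budgeted Cluster Adjustment**
>
> 1. Draw $n$ independent uniform samples. Call their set $T$ and its members *anchors*.
> 2. Cut the original $\tau$ at size $r^4$ with respect to $T$. Let $\Gamma$ be the set of anchor pairs that share a piece, and query all of $\Gamma$.
> 3. Form the must-link components on $T$. Select the $k$ components containing the most draws, or all components if there are fewer. Aggregate them.
> 4. Give each cell the class of its first selected anchor. Give cells without a selected anchor the first class found.
>
> If the budget runs out, output a single cluster.

**Splitting.** For exact recovery, we let the oracle carry out the bond step of Swendsen and Wang (1987) on the ground truth. This splits the components of a random graph into pure groups.

> **Algorithm 2: Randomized Splitting and Aggregation**
>
> 1. Retain each pair $e$ independently with probability $1-e^{-J_e}$.
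> 2. Query each retained pair whose ends are not yet connected by must-links.
> 3. Aggregate the must-link components.

#### 2.3.3 Discussion

**Complexity Analysis.** Algorithm 2 does not need to know $K$. With a union–find structure, its time is nearly linear in $N$ plus the numbers of nonzero couplings and queries. Step 2 of Algorithm 1 is a single non-adaptive round of at most $r^7k$ queries. Our proof does not construct its hierarchy efficiently, and the variant in Appendix B uses unconditioned draws from the model instead. Access to such draws is a real assumption, since approximating the ferromagnetic Potts partition function is #BIS-hard (Goldberg and Jerrum, 2012).

**Scope.** The results assume a correct oracle and attractive couplings, whereas A3S also permits $p_{uv}<1/2$. The error in (2) decays slowly, so the formula is an asymptotic law and not a numerical guarantee at practical values of $K$. We do not determine the frontier for $Q=O(K^2)$, or the optimum of the normalized ratio NMI.

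## 3 Case Studies

We report no experiments. Two solvable models illustrate the theorems.

**A chain.** Let the samples form a path with common coupling $J$. By (1), its edges are absent from $\omega$ independently with probability $\beta=K/(e^J-1+K)$. As $\beta\to0$ and $\beta N\to\infty$, there are about $\beta N$ latent clusters, with asymptotically exponential lengths. The largest fraction $x$ of them covers a fraction
$$
\int_{\ln(1/x)}^\infty ue^{-u}\,du=x\big(1+\ln(1/x)\big)
$$
of the samples. In the regime of (2), this is the optimal accuracy at budget $Q=xK\beta N/2$, for $0<x\le1$.

**A cycle.** Take a cycle of length $n=\max\{4,\lceil\log_2K\rceil\}$ with $e^J-1=K$, and let $T=V$. Each proper subset of its edges has probability $1/(2^n-1+K)\ge2^{-n-1}$.

In any hierarchy, consider the paths joining consecutive samples of the cycle. Intersection graphs of subtrees are chordal (Gavril, 1974), so two non-adjacent cycle edges have intersecting paths. With probability at least $2^{-7}$, both edges lie in $\omega$ and their neighboring edges do not. The homoplasy is then at least one. Its expectation is therefore $\Omega(n/\log K)$, so Theorem 2.5 is tight up to a factor $O(\log\log K)$.

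## 4 Related Work

**Query Complexity of Active Clustering.** Wang et al. (2013) query pairs in order of similarity and exploit transitivity. Vesdapunt et al. (2014) show that this order can be far from optimal and give an $O(K)$-approximation. Mazumdar and Saha (2017) obtain minimax bounds, tight up to a logarithmic factor, when similarities are conditionally independent draws from two fixed laws. Their model differs from ours. Lutz et al. (2021) characterize optimal exact recovery of a uniformly random partition without side information. Lemma A.2 adapts their idea of exchanging two classes to budgets and uncertified outputs.

**Active Learning with Graph Priors.** Zhu et al. (2003) and Jun and Nowak (2016) choose label queries by approximate expected error minimization for binary labels on a graph. They do not compare with the optimal adaptive policy. General competitive algorithms (Dasgupta, 2004; Price and Zhou, 2023) lose a factor logarithmic in the size of the hypothesis class, or of a cover of it, and enumerate the hypotheses. Our model has $K^N$ labelings.

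**Random Clusters with Many Colors.** Blatt et al. (1996) use Potts correlations for unsupervised clustering. On a fixed graph, the limit $K\to\infty$ is governed by submodular optimization (Anglès d'Auriac et al., 2002). Theorem 2.5 exploits the same submodularity, but uniformly over all graphs. Mossel and Steel (2004) study random clusters generated on a given tree, whereas here the existence of the tree is the conclusion. Lemma A.3 uses the strong-component decomposition of Benczúr and Karger (1996) and the random contraction process of Karger (1993).

## 5 Conclusion

Attractive pairwise models with many classes are nearly hierarchical. As a result, a fixed over-clustering, one round of local queries and aggregation of the largest groups attain the optimal accuracy, at an asymptotic price of $K/2$ queries per latent cluster. Repulsive couplings and budgets of order at most $K^2$ remain open.

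## References

- Aharoni, R. and Keich, U. A generalization of the Ahlswede–Daykin inequality. *Discrete Mathematics*, 1996.
- Anglès d'Auriac, J.-C., Iglói, F., Preissmann, M., and Sebő, A. Optimal cooperation and submodularity for computing Potts' partition functions with a large number of states. *J. Phys. A*, 2002.
- Benczúr, A. and Karger, D. Approximating s-t minimum cuts in Õ(n²) time. *STOC*, 1996.
- Blatt, M., Wiseman, S., and Domany, E. Superparamagnetic clustering of data. *Phys. Rev. Lett.*, 1996.
- Dasgupta, S. Analysis of a greedy active learning strategy. *NIPS*, 2004.
- Deng, X., Liu, J., Zhong, H., Feng, F., Shen, C., He, X., Ye, J., and Wang, Z. A3S: A general active clustering method with pairwise constraints. *ICML*, 2024.
- Edwards, R. and Sokal, A. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.
- Gavril, F. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory B*, 1974.
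- Goldberg, L. A. and Jerrum, M. Approximating the partition function of the ferromagnetic Potts model. *J. ACM*, 2012.
- Jun, K.-S. and Nowak, R. Graph-based active learning: A new look at expected error minimization. arXiv:1609.00845, 2016.
- Karger, D. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*, 1993.
- Lutz, Q., de Panafieu, É., Scott, A., and Stein, M. Active clustering for labeling training data. *NeurIPS*, 2021.
- Mazumdar, A. and Saha, B. Query complexity of clustering with side information. *NIPS*, 2017.
- Mossel, E. and Steel, M. A phase transition for a random cluster model on phylogenetic trees. *Math. Biosciences*, 2004.
- Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
- Price, E. and Zhou, Y. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
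- Rinott, Y. and Saks, M. Correlation inequalities and a conjecture for permanents. *Combinatorica*, 1993.
- Semple, C. and Steel, M. *Phylogenetics*. Oxford University Press, 2003.
- Swendsen, R. and Wang, J.-S. Nonuniversal critical dynamics in Monte Carlo simulations. *Phys. Rev. Lett.*, 1987.
- Van Craenendonck, T., Dumančić, S., and Blockeel, H. COBRA: A fast and simple method for active clustering with pairwise constraints. *IJCAI*, 2017.
- Vesdapunt, N., Bellare, K., and Dalvi, N. Crowdsourcing algorithms for entity resolution. *PVLDB*, 2014.
- Wang, J., Li, G., Kraska, T., Franklin, M., and Feng, J. Leveraging transitive relations for crowdsourced joins. *SIGMOD*, 2013.
- Zhu, X., Lafferty, J., and Ghahramani, Z. Combining active learning and semi-supervised learning using Gaussian fields and harmonic functions. *ICML Workshop*, 2003.

## A Proofs

### A.1 Proof of Theorem 2.5

Let $E$ be the set of all pairs in $V$. For $\omega_1,\dots,\omega_t\subseteq E$, let $\omega_{[j]}$ be the set of pairs lying in at least $j$ of them. We use the following theorem of Rinott and Saks (1993) and Aharoni and Keich (1996).

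> Suppose that $F_i,G_i:2^E\to[0,\infty)$, for $1\le i\le t$, satisfy $\prod_iF_i(\omega_i)\le\prod_jG_j(\omega_{[j]})$ for all $\omega_1,\dots,\omega_t$. Then $\prod_i\sum_\omega F_i(\omega)\le\prod_j\sum_\omega G_j(\omega)$.

**Lemma A.1 (Common Tree).** *For any events $A_1,\dots,A_t$ of positive $\phi$-probability, there are $\omega_i\in A_i$ and a spanning tree $\tau$ of $(V,E)$ such that*
$$
\sum_i\big[\kappa(\omega_i\cap\tau)-\kappa(\omega_i)\big]\le\sum_i\log_K\frac1{\phi(A_i)} .
$$

*Proof.* Put $\Delta=\sum_j\kappa(\omega_{[j]})-\sum_i\kappa(\omega_i)$. Each pair occurs equally often in the two tuples, so (1) gives
$$
\prod_i\phi(\omega_i)=K^{-\Delta}\prod_j\phi(\omega_{[j]}).
$$
Let $\Delta_*$ be the minimum of $\Delta$ over $A_1\times\dots\times A_t$. The quoted theorem, with $F_i=\phi\mathbf 1_{A_i}$ and $G_j=K^{-\Delta_*/t}\phi$, yields $\prod_i\phi(A_i)\le K^{-\Delta_*}$.

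Fix a minimizing tuple. Build $\tau$ by Kruskal's algorithm, taking pairs in decreasing order of multiplicity. Then $\tau\cap\omega_{[j]}$ has the same components as $\omega_{[j]}$ for every $j$. Hence
$$
\sum_j\kappa(\omega_{[j]})=tN-\sum_j|\tau\cap\omega_{[j]}|=tN-\sum_i|\tau\cap\omega_i|=\sum_i\kappa(\omega_i\cap\tau).
$$
The left side of the lemma therefore equals $\Delta_*$. ∎

Specifying $\pi_T$ completely could take about $n\ln n$ nats, which is too costly in Lemma A.1. We specify a short random hash of it instead.

**Hashing.** Let $g=\lceil\ln K\rceil$ and $R=g^3$. Draw $T$ and $\omega$, and put $\pi=\pi_T(\omega)$ and $b=|\pi|$. Give the blocks of $\pi$ independent uniform colors in $[R]$. This defines a coloring $\chi$ of $T$, which we also regard as a partition. Let
$$
A(T,\chi,b)=\{\omega':\ \pi_T(\omega')\text{ has }b\text{ blocks, and }\chi\text{ is constant on each}\}.
$$
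Any $\omega$ that generates $(\chi,b)$ belongs to this event, so $\phi(A(T,\chi,b))\ge\mathbb P(\chi,b\mid T)$. Given $T$, the pair $(\chi,b)$ takes at most $(2R)^n$ values. Bounding its entropy gives
$$
\mathbb E\ln\frac1{\phi(A(T,\chi,b))}\le n\ln(2R).
$$

**Choosing the tree.** Apply Lemma A.1 to the events defined by $t$ independent triples $(T_i,\chi_i,b_i)$. The components of $\omega_i\cap\tau$ that meet $T_i$ are disjoint subtrees on which $\chi_i$ is constant. There are at most $b_i+\kappa(\omega_i\cap\tau)-\kappa(\omega_i)$ of them. Thus
$$
\min_\tau\frac1t\sum_i\big[f_\tau(\chi_i)-b_i\big]\le\frac1t\sum_i\log_K\frac1{\phi(A(T_i,\chi_i,b_i))}.
$$
There are finitely many spanning trees. Letting $t\to\infty$, the strong law of large numbers gives one with
$$
\mathbb E\big[f_\tau(\chi)-b\big]\le\frac{n\ln(2R)}{\ln K}.\tag{4}
$$

Root this tree. Replace each node $v$ by a binary tree that carries $v$ as a leaf and holds the links to the children of $v$. Disjoint subtrees lift to disjoint subtrees, so (4) holds for the resulting hierarchy, which we again call $\tau$.

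**Removing the hash.** Fix $T$ and $\pi$, and cut $\tau$ at size $g$ with respect to $T$. By (3), an optimal family of subtrees for $\chi$ breaks into at most $f_\tau(\chi)+n/g$ subtrees, each inside one piece.

Call a piece *bad* if two blocks of $\pi$ that meet it have the same color. A piece contains at most $2g$ points of $T$, so it is bad with probability at most $2g^2/R=2/g$. In every other piece, each subtree meets at most one block of $\pi$. In a bad piece, discard the subtrees and cover its points of $T$ by single leaves. Averaging over the colors gives
$$
f_\tau(\pi)\le\mathbb E[f_\tau(\chi)\mid T,\pi]+3n/g .
$$
Together with (4), this proves the theorem. ∎

### A.2 Proof of Theorem 2.6, Part 1

The hypothesis $\varepsilon_K\le r^{-4}$ implies
$$
K\ge e^{3r^4}\ge2r^{10},\tag{5}
$$
which we use throughout.

Fix $\omega$ and the policy's random choices, so that the classes of the latent clusters are independent and uniform. We allow the policy to know $\omega$. We also allow it to query *reference items* $o_1,\dots,o_K$, where $o_a$ is known to have class $a$.

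For $a\ne b$, define a graph $G_{ab}$. Its nodes are the latent clusters of class $a$ or $b$, together with one node $o$ that stands for both $o_a$ and $o_b$. Its edges are the queries asked so far between these nodes. A query is *joining for $\{a,b\}$* if it connects two components of $G_{ab}$.

**Lemma A.2 (Class Exchange).**

*(a) For each $\{a,b\}$, the expected number of joining queries is twice the expected number of joining queries answered cannot-link.*

*(b) Suppose that the policy has budget $Q'$ and outputs a list $\Lambda_x$ of $\ell$ classes for each sample $x$. Averaged also over $\omega$, the expected fraction of samples with $Y_x\in\Lambda_x$ is at most $\ell/K+M(2Q'/K)$.*

*Proof.* Exchange $a$ and $b$ on a component of $G_{ab}$ that does not contain $o$. Answers inside the component do not change. Every earlier query leaving the component went to a class outside $\{a,b\}$, so those answers do not change either. The exchange therefore preserves the transcript, the graph $G_{ab}$ and the probability of the labeling.

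For (a), suppose that the next query is joining. At least one of its two components avoids $o$. Exchanging the first such component is an involution that reverses the answer. Summing over the steps proves (a).

For (b), consider a latent cluster $B$ with class $Y_B$. Let $\alpha_B$ be the expected number of $b\ne Y_B$ for which $B$ ends up connected to $o$ in $G_{Y_Bb}$. The number of clusters connected to $o$ in $G_{ab}$ is at most the number of joining queries for $\{a,b\}$. A cannot-link answer belongs to only one pair $\{a,b\}$. Part (a) therefore gives
$$
\sum_B\alpha_B\le2Q'.
$$

For $x\in B$, exchanging the final component of $B$ gives
$$
\mathbb P(a\in\Lambda_x,\ b\notin\Lambda_x,\ Y_B=a,\ B\text{ not connected to }o\text{ in }G_{ab})
\le\mathbb P(a\in\Lambda_x,\ b\notin\Lambda_x,\ Y_B=b).
$$
Put $p=\mathbb P(Y_x\in\Lambda_x)$ and sum over ordered pairs $(a,b)$. This yields $(K-\ell)p-\alpha_B\le\ell(1-p)$, so
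$$
p\le\ell/K+\min\{1,\alpha_B/K\}.
$$
The weights $\min\{1,\alpha_B/K\}$ lie in $[0,1]$ and sum to at most $2Q'/K$. They cover the most samples when placed on the largest clusters. Averaging over $x$ and $\omega$ proves (b). ∎

Now take a policy with budget $Q$ and output $\Omega$. After it stops, draw $m=r^2K$ independent uniform samples and identify their classes using the reference items. Name each cluster of $\Omega$ after the most frequent class among its draws, breaking ties arbitrarily. The total budget is $Q'=Q+mK\le(1+1/r)Q$.

For $w\in\Omega$, let $q_{wa}$ be the fraction of all samples that lie in $w$ and have class $a$. Let $\hat q_{wa}$ be the corresponding fraction of the draws. Compared with the best name for $w$, the chosen name loses at most $2\max_a|\hat q_{wa}-q_{wa}|$. Given $Y$ and $\Omega$, the expected loss is at most
$$
2\Big(\sum_a\operatorname{Var}\hat q_{wa}\Big)^{1/2}\le2\sqrt{\frac{|w|}{Nm}} .
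$$
An optimal matching uses at most $K$ clusters. By Cauchy–Schwarz, their total expected loss is at most $2\sqrt{K/m}=2/r$. Lemma A.2(b) with $\ell=1$ and the concavity of $M$ now give
$$
\mathbb E\operatorname{acc}\le\frac2r+\frac1K+\Big(1+\frac1r\Big)M(2Q/K)\le M(2Q/K)+\frac4r .\qquad∎
$$

### A.3 Proof of Theorem 2.6, Part 2

Write $\pi=\pi_T(\omega)$ and $h=h_\tau(\pi)$. Theorem 2.5 gives $\mathbb Eh\le n/r^4=k/r$.

Keep only the edges of $\Gamma$ whose ends lie in the same latent cluster, and call the resulting components on $T$ *fragments*. Let $|\pi|+X$ be their number. Cutting an optimal family of subtrees for $\pi$ shows, by (3), that $X\le h+n/r^4$. Hence $\mathbb EX\le2k/r$. Also $|\Gamma|\le nr^4=r^7k$.

For use in Appendix B, we rely only on the following weaker facts:
$$
\text{the draws and }\Gamma\text{ are jointly independent of }(Y,\omega),\qquad|\Gamma|\le r^9k,\qquad\mathbb EX\le3k/r.\tag{6}
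$$

**The budget.** By (5), Step 2 uses at most $r^9k\le Q/r$ queries. Condition on $Y$ and on the selected components. Their aggregation costs are then independent and lie in $[0,K]$. A component whose class has already been found costs at most $(K+1)/2$ in expectation, and at most $K$ components open a new class. The total cost has mean at most
$$
k(K+1)/2+K^2\le(1-3/r)Q+Q/K+Q/r^3\le(1-2/r)Q
$$
and variance at most $kK^2/4\le QK/2$. By Chebyshev's inequality, the budget runs out with probability at most $r^2K/(2Q)\le1/r$. We analyze the uninterrupted algorithm and subtract $1/r$ at the end.

**The selected draws.** Let $W$ be the number of draws in selected components. The $k$ largest latent clusters contain $nM(k)$ draws in expectation, spread over at most $k+X$ fragments. The $k$ largest of these fragments miss at most a fraction $X/k$ of those draws. Each fragment lies inside a must-link component, so
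$$
\mathbb EW/n\ge M(k)-\mathbb EX/k\ge M(k)-3/r.\tag{7}
$$

**Few cells are ambiguous.** Let $\mathcal F$ be the family of latent clusters that contain a selected anchor. Then $|\mathcal F|\le k+D$, where $D$ counts the must-link edges of $\Gamma$ between different latent clusters. Two different latent clusters share a class with probability $1/K$, so $\mathbb ED\le|\Gamma|/K\le k$. Consequently
$$
\mathbb E(|\mathcal F|+h)\le3k.
$$

Let $\mathcal I$ be the family of sets $w\cap B$ that contain a selected anchor, where $w$ is a cell and $B$ is a latent cluster. Let $i_w$ be the number of members of $\mathcal I$ inside $w$. We claim that
$$
\sum_w(i_w-1)_+\le|\mathcal F|+h.\tag{8}
$$

In an optimal family of subtrees for $\pi$, at most $|\mathcal F|+h$ subtrees serve clusters of $\mathcal F$, because every other block needs at least one. Consider the intersection graph of these subtrees and the pieces of $\tau$ that define the cells. It is bipartite, and it is chordal because it is an intersection graph of subtrees. It is therefore a forest. In a bipartite forest, the sum of $(\text{degree}-1)_+$ over one side is at most the size of the other side. The piece of $w$ has degree at least $i_w$, which proves (8).

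It follows that $\mathbb E|\mathcal I|\le rk+1+3k\le2rk$. Moreover, a cell with $i_w\ge2$ has at least two samples, so by (3) it has fewer than $2N/(rk)$. By (8), the expected fraction of samples in such cells is at most $6/r$.

**From draws to all samples.** For each nonempty set $F=w\cap B$, let $u_F$ be the number of draws in $F$ minus $n|F|/N$. These sets partition $V$ and are independent of the draws, so $\mathbb E\sum_Fu_F^2\le n$. Using $u\le r+u^2/(4r)$, we obtain
$$
\mathbb E\Big[W-\frac nN\sum_{F\in\mathcal I}|F|\Big]\le\mathbb E\sum_{F\in\mathcal I}u_F\le r\,\mathbb E|\mathcal I|+\frac n{4r}\le\frac{3n}r.\tag{9}
$$

**Putting together.** If $F\in\mathcal I$ lies in a cell with $i_w=1$, every sample of $F$ receives its true class. Combining (7), (9) and the bounds on ambiguous cells and on interruption gives
$$
\mathbb E\operatorname{acc}\ge M(k)-\frac{3+3+6+1}r .
$$
Finally, $k\ge(1-4/r)\,2Q/K$, so concavity gives $M(k)\ge M(2Q/K)-4/r$. ∎

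### A.4 Proof of Corollary 2.7

Write $\mu=M(2Q/K)$ and $\ell=\lfloor K/r\rfloor$. Extend the policy as in Appendix A.2, now with $m=r^2K^2$ draws, so that again $Q'\le(1+1/r)Q$. Give each cluster the list of the $\ell$ most frequent classes among its draws.

Compared with the best lists, the loss is at most $\sum_{w,a}|\hat q_{wa}-q_{wa}|$. This sum has at most $K^2$ terms, so its expectation is at most $K/\sqrt m=1/r$. By Lemma A.2(b), the expected fraction of samples whose class is among the $\ell$ most frequent in their cluster is at most $\mu+3/r$.

The class of any other sample has relative frequency at most $1/(\ell+1)\le r/K$ in its cluster. Using (5),
$$
\mathbb E\,\mathbb H(C\mid\Omega)\ge(1-\mu-3/r)\ln(K/r)\ge(1-\mu-4/r)\ln K .
$$
Algorithm 1 outputs at most $K$ clusters. For this algorithm, Fano's inequality gives
$$
\mathbb E\,\mathbb H(C\mid\Omega)\le\ln2+(1-\mathbb E\operatorname{acc})\ln K\le(1-\mu+18/r)\ln K.
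$$
Both claims follow from $\mathbb I(\Omega;C)=\mathbb H(C)-\mathbb H(C\mid\Omega)$. ∎

### A.5 Proof of Theorem 2.8

Let $\bar\kappa=\mathbb E\kappa(\omega)$. Let $U$ be the expected total coupling of the pairs whose ends lie in different latent clusters.

**Lemma A.3 (Boundary Weight).** *For every $L>0$,*
$$
U\le(Le^{2L}+4\ln K)\,\bar\kappa+4Ne^{-L/4}.
$$

*Proof.* Starting from $V$, repeatedly split a part along an internal cut of total coupling less than $L$. Suppose that this ends with $j$ parts. The coupling between parts is then at most $Lj$.

If a part has boundary coupling $d$, then with probability $e^{-d}$ none of its boundary pairs is retained. In that case it contains a whole latent cluster. The average value of $d$ is at most $2L$, so Jensen's inequality gives $\bar\kappa\ge je^{-2L}$. Pairs between parts therefore contribute at most $Le^{2L}\bar\kappa$ to $U$.

Let $Z(\omega)$ be the total coupling of the pairs inside parts whose ends are not joined by an $\omega$-path within their part. Let $\psi$ be the product law of the retained set. By (1), $\phi/\psi=K^{\kappa}/\mathbb E_\psi K^\kappa\le K^\kappa$. The variational inequality for relative entropy gives
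$$
\tfrac14\mathbb E_\phi Z\le\bar\kappa\ln K+\ln\mathbb E_\psi e^{Z/4}.\tag{10}
$$

To generate $\psi$ inside the parts, add each pair $e$ at rate $J_e$ during the time interval $[0,1]$. Let $D_t$ be the number of components minus $j$, and let $Z_t$ be the current value of $Z$. The process $D_t$ drops by one at rate $Z_t$, and $Z_t$ is nonincreasing. Hence
$$
2^{D_t}\exp\Big(\tfrac12\int_{1/2}^tZ_s\,ds\Big)
$$
is a martingale on $[1/2,1]$, and $\mathbb Ee^{Z_1/4}\le\mathbb E2^{D_{1/2}}$.

Every internal cut of a part has coupling at least $L$, so $Z_t\ge LD_t/2$. Thus $D_t$ is stochastically dominated by a population of $N$ individuals, each dying at rate $L/2$. This gives
$$
\mathbb E2^{D_{1/2}}\le(1+e^{-L/4})^N\le\exp(Ne^{-L/4}).
$$
Substituting into (10) finishes the proof. ∎

**Lower bound.** A certifying policy must connect each class by must-links, since otherwise the class could be split. It therefore receives at least $N-|C|$ must-link answers. It must also obtain a cannot-link between each two nonempty classes, since otherwise they could be merged.

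Let $n_{ab}$ be the number of latent clusters of class $a$ or $b$. These clusters end up connected in $G_{ab}$, so the policy asks $(n_{ab}-1)_+$ joining queries for $\{a,b\}$. By Lemma A.2(a),
$$
\mathrm{OPT}\ge S:=N-\mathbb E|C|+\frac12\sum_{a<b}\mathbb E(n_{ab}-1)_+ .
$$
Since $N\ge K^2$,
$$
S\ge N-K+\frac{(K-1)\bar\kappa}2-\frac{K(K-1)}4\ge\frac{N+K\bar\kappa}4.\tag{11}
$$

**Upper bound.** By Definition 2.3, Step 2 of Algorithm 2 finds exactly the latent clusters. Its expected number of cannot-link answers is at most $U$, because $1-e^{-J_e}\le J_e$ and samples of different classes lie in different latent clusters.

Step 3 is a policy that depends only on $\omega$ and on its own answers and random choices. Form the graphs $G_{ab}$ from its queries alone. When a group of class $a$ is compared with the representative of a class $b\ne a$, that group is still isolated in $G_{ab}$. Every cannot-link query of Step 3 is therefore joining. By Lemma A.2(a), their expected number is at most $\frac12\sum_{a<b}\mathbb E(n_{ab}-1)_+$.

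The algorithm is certifying, and it receives exactly $N-|C|$ must-link answers. Its expected cost is thus at most $S+U\le\mathrm{OPT}+U$. Lemma A.3 with $L=\frac25\ln K$ gives $U=O(K^{-1/10})(N+K\bar\kappa)$, and (11) completes the proof. ∎

## B Implementation Details

We prove Part 3 of Theorem 2.6. If $Q\ge NK$, aggregating all singletons recovers $C$ within the budget. Otherwise $r$, $K$ and $n$ are polynomially bounded in $N$. A draw from the model yields a draw of $(Y,\omega)$ by Definition 2.3, and we use such training draws to replace both uses of the hierarchy.

**The query graph.** Draw the anchors as before. For a graph $\Gamma$ on $T$, let $\rho(\Gamma)$ be $|T|$ minus the expected number of fragments. This is an average of graphic matroid rank functions. It is therefore monotone and submodular with values in $[0,n]$, and so is its empirical version.

Add up to $r^9k$ edges greedily for the empirical objective. After $t$ greedy steps, the value of such a function is at least $1-e^{-t/s}$ times that of any set of at most $s$ elements (Nemhauser et al., 1978). The graph of Algorithm 1 has at most $r^7k$ edges, so the loss against it is at most $ne^{-r^2}\le k/(2r)$.

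By Hoeffding's inequality and a union bound over the at most $2^{N^2}$ graphs, polynomially many training draws make the expected loss from estimation at most $k/(2r)$. The graph of Algorithm 1 has $\mathbb EX\le2k/r$, so the greedy graph satisfies (6).

**The assignment.** Fix the anchor draws and $\Gamma$. Give each sample $x$ an ordered list of at most $2r^3$ anchors. Assign $x$ the class of the first selected anchor in its list, or the first class found if there is none. Say that the list *succeeds* if such an anchor exists and has class $Y_x$.

Success is determined by $Y$, so its probability can be estimated from fresh training draws. For each $x$, choose the empirically best of the $N^{O(r^3)}$ lists. With polynomially many draws, all estimates are within $1/(4r)$ except with probability $1/(2r)$. The expected loss from estimation is at most $1/r$.

One available list for $x$ consists of the anchors in its cell, provided there are at most $2r^3$ of them. By (3), a cell contains at most $2r^2$ distinct anchors in expectation, so this condition fails with probability at most $1/r$. When it holds, the list succeeds on every sample counted as correct in Appendix A.3. That analysis uses only (6), so the expected accuracy is at least $M(2Q/K)-17/r-2/r$. ∎
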